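# A Cover-Time Threshold for Cutting Directed Links in Hierarchical Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods that do not need doubly stochastic mixing can save communication by deleting directed links at random. Whether the convergence rate survives depends on the Perron vector of a random non-reversible Markov chain. We prove that on every vertex-transitive network this vector stays uniform, up to relative error $O(\sqrt{t_{\rm cov}/m'})$, once the expected number $m'$ of surviving links exceeds a constant times the cover time $t_{\rm cov}$. The convergence guarantee of the uncut network then carries over. Planar lattice networks can thus be cut to $O(\log N)$ links per agent, while a ring of cliques slows down exponentially below the threshold. Without symmetry, random cutting can be exponentially slow even when $m'$ exceeds $t_{\rm cov}$ by a power of $N$. If the agents instead draw independent gamma weights and discard the small ones, $t_{\rm cov}\operatorname{polylog}N$ links suffice on every network. Among non-constant weight laws with an exponential moment, only the gamma laws are safe on all networks.

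## 1. Introduction

Push-pull methods replace the doubly stochastic matrix of decentralized optimization by a row stochastic and a column stochastic one (Xin & Khan, 2018; Pu et al., 2021). Ren & Haupt (2019) exploit this freedom in PD-H, their method for multi-agent policy evaluation. In one experiment they delete about a fifth of the directed edges of a network at random and observe no loss of speed. This paper asks when that observation holds, and how many links can be removed.

The difficulty is that one-way deletions destroy reversibility. They perturb the stationary weights of the agents, and the perturbations can accumulate across the network. Some agents then become exponentially more influential than others, and information can stop flowing although the graph remains well connected. Spectral perturbation bounds lose a power of the mixing time, so they say little about rings or planar networks.

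We obtain three results.

1. Once the surviving links outnumber the cover time, random cutting is safe on every vertex-transitive network. A variant with gamma weights is safe on every network, at a polylogarithmic extra cost (Theorem 1, Corollary 1).
2. Every other non-constant weight law with an exponential moment fails exponentially on some networks far above the threshold. This includes plain cutting (Theorem 2).
3. The bound has the exact order on regular networks with cover time $O(N\log N)$ to which it applies, and on rings of cliques (Theorem 3).

We do not prove a converse for every vertex-transitive network, and we do not optimize the logarithms for gamma weights.

The proof of Theorem 1 avoids perturbation series. An exact identity bounds the sensitivity of the Perron vector by effective resistances, which forces concentration around a deterministic profile. A symmetry shows that this profile is flat, and a continuity argument in the strength of the disorder closes the estimate.

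**Related Work** The imbalance of the Perron vector is known to affect optimization over digraphs (Liang et al., 2023). Deleting both directions of an edge together keeps the Perron vector uniform and falls under spectral sparsification (Spielman & Srivastava, 2011). Directed sparsifiers (Cohen et al., 2017; Jambulapati et al., 2024) now reach linear size (Peng et al., 2026), but they enforce exact balance by a global computation. Here nothing enforces balance.

Stationary distributions of random digraphs are well understood in rapidly mixing models (Cooper & Frieze, 2012; Bordenave et al., 2018). On lattices the question belongs to random walks in random environments. Trapping in one dimension goes back to Sinai (1982), and Bolthausen & Goldsheid (2008) treat strips. Small isotropic disorder in dimension at least three is handled by multiscale analysis (Bricmont & Kupiainen, 1991; Bolthausen & Zeitouni, 2007). We know of no earlier bound like Theorem 1 for randomly cut planar lattices or general transitive graphs. Bolthausen et al. (2003) show that zero mean local drift can produce nonzero velocity, a phenomenon related to Theorem 2.

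Gamma weights give the Dirichlet environments of Sabot (2011; 2013), who uses time reversal and flows to bound invariant measures. Our Lemma 5 adapts the path reversal of Sabot & Tournier (2011). We use it only to locate a median, and control the fluctuations by an argument that also covers very small shape parameters. Poudevigne (2019) characterizes Dirichlet environments by time reversal. Our characterization ends with the differential equation of Lukacs (1955).

**Notation** We write $\operatorname{osc}f=\max f-\min f$ and $u(S)=\sum_{i\in S}u_i$. The norm $\|\cdot\|$ is Euclidean or spectral. The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

## 2. Problem Formulation

The network is a simple connected graph $G=(V,E)$ with $N\ge3$ agents, maximum degree $\Delta$ and $m=2|E|$ arcs.

**Policy Evaluation** Following Wai et al. (2018) and Ren & Haupt (2019), the agents hold $M$ samples and solve
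$$\min_\theta\max_{w_1,\dots,w_N}\frac1{NM}\sum_{i,l}J_{i,l}(\theta,w_i),$$
where
$$J_{i,l}(\theta,w_i)=w_i^\top\mathbf A_l\theta-\boldsymbol b_{l,i}^\top w_i-\tfrac12w_i^\top\mathbf D_lw_i+\tfrac\rho2\|\theta\|^2 .$$
Here $\rho\ge0$ and $\mathbf D_l\succeq0$, and $\boldsymbol b_{l,i}$ is private to agent $i$. Hats denote averages over $l$, and $(\theta^*,w^*)$ is the solution.

**Mixing on a Cut Network** Let $X$ be a nonnegative matrix supported on the arcs of $G$. An arc is *cut* if its entry is zero. Define
$$(L_Xf)_i=\sum_jX_{ij}(f_i-f_j),\qquad \mathcal E_X(f)=\frac12\sum_{i,j}X_{ij}(f_i-f_j)^2,\qquad R=I-\frac{L_X}{4\Delta}.$$
A function $f$ is *harmonic* at $i$ if $(L_Xf)_i=0$. For irreducible $X$, the *Perron vector* is the positive $u$ with $u^\top L_X=0$ and $u(V)=N$.

When $X$ is the adjacency matrix we write $L$ and $\mathcal E$. In that case $R$ is symmetric, and we denote its spectral gap by $\lambda$.

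**Resistance and Cover Time** The effective resistance $r(a,b)$ is the least number with $(f_a-f_b)^2\le r(a,b)\,\mathcal E(f)$ for all $f$. Let $r_{\max}$ be its maximum over all pairs, and $r_*$ its maximum over edges. The cover time of simple random walk on $G$ satisfies
$$\tfrac12mr_{\max}\le t_{\rm cov}\le mr_{\max}(1+\log N),\qquad t_{\rm cov}\ge cN\log N \tag{1}$$
(Chandra et al., 1989; Matthews, 1988; Feige, 1995). Put
$$T=t_{\rm cov}+mr_*\log N.$$
Then $T\le Ct_{\rm cov}\log N$. For vertex-transitive graphs, Lemma 6 gives $T\le Ct_{\rm cov}$.

## 3. Algorithm and Analysis

The network is cut once, and PD-H then runs with the matrices $R$ and $R^\top$. The agents' vectors are stacked as rows.

**Algorithm 1** PD-H on a randomly cut network

> **Input:** $p\in(0,1]$, step sizes $\gamma_1,\gamma_2$, and initial points $\theta^1,w^1$. Set $s^0=g^0=0$.
>
> Draw $X$ by one of the following rules.
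>
> **Rule U.** Independently for each edge, draw $(X_{ij},X_{ji})\in\{0,1/p\}^2$ from a fixed exchangeable law with mean $(1,1)$.
>
> **Rule Γ.** Independently for each arc, draw $\zeta_{ij}$ from the gamma law with shape $p$ and scale 1. Set $X_{ij}=\zeta_{ij}/p$ if $\zeta_{ij}\ge N^{-2}$, and $X_{ij}=0$ otherwise.
>
> **for** $k\ge1$ **do**
>
> Visit one common sample. Let $g_i^k$ and $d_i^k$ be the averages over $l$ of $\nabla_\theta J_{i,l}$ and $\nabla_wJ_{i,l}$, each evaluated at agent $i$'s iterate at the latest visit to $l$. Unvisited samples contribute zero. Set
> $$s^k=R^\top s^{k-1}+g^k-g^{k-1},\quad \theta^{k+1}=R\theta^k-\gamma_1s^k,\quad w^{k+1}=w^k+\gamma_2d^k.\tag{2}$$
>
> **end for**

**Proposed Method** Rule U keeps $pm$ arcs on average. It includes *independent cutting* of all arcs, as well as random orientation of the edges.

Rule Γ needs no coordination between agents. By Markov's inequality,
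$$\mathbb P(\zeta_{ij}\ge N^{-2})\le\frac{\mathbb E[1-e^{-N^2\zeta_{ij}}]}{1-e^{-1}}\le2p\log(1+N^2),$$
so it keeps $O(pm\log N)$ arcs on average.

**Definition 3.1.** *The balance of $X$ is*
$$\omega(X)=\max\{\min_iv_i:\ v\in[0,1]^N,\ v^\top L_X=0\}.$$
*For irreducible $X$ it equals $\min u/\max u$. We say that $X$ has an $\varepsilon$-bottleneck if some $f\in[0,1]^N$ takes both values 0 and 1 and has $\|L_Xf\|_\infty\le\varepsilon$.*

The first two assumptions concern the data and are those of Ren & Haupt (2019).

**Assumption 1.** Every sample is visited in any $M$ consecutive iterations.

**Assumption 2.** $\widehat{\mathbf A}$ and $\widehat{\mathbf D}$ are invertible.

**Assumption 3.** Either $X$ is drawn by Rule U and $G$ is vertex-transitive, or $X$ is drawn by Rule Γ and $G$ is arbitrary.

Let $\chi=1$ under Rule U and $\chi=\log N$ under Rule Γ, and set
$$\eta=\sqrt{\frac{\chi T}{pm}}.$$

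**Theorem 1.** *Suppose that Assumption 3 holds and $\eta\le c$. For every $y\ge1$, with probability at least $1-N^{-10}-5\exp(-y^2T/(mr_{\max}))$,*
$$\omega(X)\ge1-Cy\eta,\qquad |\mathcal E_X(f)-\mathcal E(f)|\le C\eta\,\mathcal E(f)\quad\text{for all }f.$$

By (1), $T/(mr_{\max})\ge1/2$. Thus $O(\varepsilon^{-2}t_{\rm cov})$ surviving arcs give accuracy $\varepsilon$ under Rule U, and $O(\varepsilon^{-2}T\log^2N)$ do so under Rule Γ.

**Corollary 1.** *Suppose that Assumptions 1–2 hold, $\omega(X)\ge\frac12$, and $\frac12\mathcal E\le\mathcal E_X\le\frac32\mathcal E$. Then $R$ is irreducible and row stochastic, and*
$$\|R^k-\mathbf 1u^\top/N\|\le\sqrt2\,(1-\lambda/16)^k.\tag{3}$$
*With $\gamma_1=\gamma_2=c_1/(M+\lambda^{-2})$, Algorithm 1 converges linearly with factor $1-c_2/(M+\lambda^{-2})$. The constants $c_1,c_2>0$ depend only on $\rho$, $\widehat{\mathbf A}$, $\widehat{\mathbf D}$ and $\max_l(\|\mathbf A_l\|+\|\mathbf D_l\|)$.*

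The cut network therefore has the guarantee that this corollary gives the uncut one.

*Remark 1.* A bottleneck cannot be repaired by tuning the step sizes. Let $f_a=0$ and $f_b=1$ in Definition 3.1. By (2),
$$f^\top(s^k-g^k)=-\sum_{j<k}((I-R)f)^\top s^j.$$
At the solution, $g_i^*=\widehat{\mathbf A}^\top\widehat{\mathbf D}^{-1}(N^{-1}\sum_j\widehat{\boldsymbol b}_j-\widehat{\boldsymbol b}_i)$. If only $a$ and $b$ have rewards different from the average, then $f^\top g^*=g_b^{*\top}$. Every convergent run therefore has $\sum_{k,i}\|s_i^k\|\ge\|g_b^*\|/\varepsilon$.

The next theorem shows that Assumption 3 cannot simply be dropped.

**Theorem 2.** *Let $\xi\ge0$ be non-constant, with mean one and a finite exponential moment. Suppose that its law is not a gamma law. Then there are $c>0$, depending on this law, and simple connected graphs with $N\to\infty$ and $T/m\le N^{-c}$, with the following property. If the arc weights are independent copies of $\xi$, then with probability $1-o(1)$ the matrix $X$ is irreducible, has $\omega(X)\le e^{-N^c}$, and has an $e^{-N^c}$-bottleneck.*

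The proof of Theorem 1 covers untruncated gamma weights of every fixed shape. So among non-constant mean-one laws with an exponential moment, exactly the gamma laws give $\omega\to1$ in probability whenever $T\log N/m\to0$.

**Theorem 3.** *Consider independent cutting.*

*(a) Let $G$ be $\Delta$-regular, $p\le p_0<1$ and $p\Delta\ge C\log N$. With probability $1-o(1)$,*
$$\omega(X)\le1-c\sqrt{\log N/(p\Delta)}.$$

*(b) Let $G$ be the Cartesian product of an $n$-cycle and a $k$-clique, with $n\ge10$ and $k\ge C\log N$. Fix $p<1$. With probability at least $1/100$, we have $\omega(X)\le e^{-c\sqrt{n/k}}$ and $X$ has a $Cke^{-c\sqrt{n/k}}$-bottleneck.*

*The constants depend on $p_0$ in (a) and on $p$ in (b).*

All proofs are in the appendices.

## 4. Examples

We evaluate the bounds on three families of networks.

For the complete graph, $r_{\max}=2/N$ and $\eta^2\asymp\log N/(pN)$. Rule U includes drawing an Erdős–Rényi graph and then cutting its arcs, which is the random model of Ren & Haupt (2019). Our constants are not explicit, so we make no claim about their particular parameters.

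Next take the torus $\mathbb Z_n^D$ of fixed dimension $D\ge2$. Join points at $\ell_\infty$-distance at most $k<n/2$, and suppose $\Delta\ge\log N$. The Laplacian eigenvalue at frequency $\vartheta\in(-\pi,\pi]^D$ is at least $c\Delta\min(1,k^2\|\vartheta\|^2)$. Summing the reciprocals gives $r_{\max}=O(1/\Delta)$, so $\eta^2\asymp\log N/(p\Delta)$. Hence $O(\log N)$ random links per agent suffice, although the mixing time may be polynomial in $N$. Theorem 3(a) shows that $\eta$ is the exact order of the imbalance.

For the ring of cliques, $r(a,b)\le C(1+\operatorname{dist}(a,b))/k$ and $r_{\max}\ge cn/k$. Dudley's entropy bound and (5) below give $\eta^2\asymp(n+\log N)/k$ for fixed $p$. Cutting is safe when $k\gg\sqrt N$. With $k=N^{0.49}$, cutting any fixed positive fraction of the arcs creates an $\exp(-cN^{0.01})$-bottleneck with probability at least $1/100$.

*Table 1.* Orders of the thresholds under independent cutting.

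| Network | Cover time | Surviving links per agent |
|---|---|---|
| Complete graph | $N\log N$ | $\log N$ |
| Torus, $D\ge2$, $\Delta\ge\log N$ | $N\log N$ | $\log N$ |
| Ring of $n$ cliques, fixed $p$ | $N(n+\log N)$ | $n+\log N$ |

## A. Lemmata to Prove Theorem 1

We use three published results.

**Convex distance** (Talagrand, 1995). Let $\mathcal A,\mathcal B$ be subsets of a cube with the uniform measure. Suppose that each $\sigma\in\mathcal A$ has a vector $\alpha\ge0$ with $\|\alpha\|\le1$ and $\sum_{l:\sigma_l\ne\sigma'_l}\alpha_l\ge s$ for all $\sigma'\in\mathcal B$. Then
$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le e^{-s^2/4}.\tag{4}$$

**Chaining and cover times** (Talagrand, 2014; Ding et al., 2012). Let $\Gamma_G$ be Talagrand's $\gamma_2$ functional of the metric space $(V,\sqrt r)$. Suppose that $\mathbb P(|Z_a-Z_b|\ge s)\le4e^{-s^2/(\kappa r(a,b))}$ for all $a\ne b$ and $s>0$. Then
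$$\mathbb E\operatorname{osc}Z\le C\sqrt\kappa\,\Gamma_G,\qquad\text{and}\qquad \Gamma_G^2\asymp t_{\rm cov}/m.\tag{5}$$

**Matrix Laplace bound** (Tropp, 2012). For independent symmetric matrices $Y_e$ and $\vartheta>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_eY_e\Big)\ge s\Big)\le e^{-\vartheta s}\operatorname{tr}\exp\Big(\sum_e\log\mathbb Ee^{\vartheta Y_e}\Big).\tag{6}$$

The first two lemmata are deterministic. For irreducible $X$ put $Q_{ij}=u_iX_{ij}$. Each row sum of $Q$ equals the corresponding column sum.

**Lemma 1.** *Let $X$ be irreducible. Let $h_a=0$ and $h_b=1$, with $h$ harmonic elsewhere. Put $c_{ab}=-(L_Xh)_a$ and $c_{ba}=(L_Xh)_b$. If $a\in S$ and $b\notin S$, then*
$$u_ac_{ab}=u_bc_{ba}\le D\sum_{i\in S,\,j\notin S}Q_{ij},$$
*where $D\le1$ is the oscillation of $h$ on the endpoints of the edges leaving $S$.*

**Lemma 2.** *Let $X$ be irreducible with $\mathcal E_X\ge\frac12\mathcal E$. For all $a,b$ there is $g$ with $\mathcal E(g)\le4r(a,b)$ and the following property. Let $Y$ be any irreducible matrix, with Perron vector $v$, and put $\delta=\sum_{i,j}|X_{ij}-Y_{ij}||g_i-g_j|$.*

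*(i) If $u_a=\min u$ and $u_b=\max u$, then $\omega(Y)-\omega(X)\le\delta$.*

*(ii) If $\omega(X),\omega(Y)\ge\frac12$, then $|\log(v_a/v_b)-\log(u_a/u_b)|\le4\delta$.*

Part (i) assumes no lower bound on either balance. This is what allows the continuity argument to close.

We now interpolate between the adjacency matrix $X^0$ and the random matrix, with parameter $t\in(0,1]$.

- Under Rule U, let $X^t=(1-t)X^0+tX$. The *pieces* of $X^t$ are the pairs $(tX_{ij},tX_{ji})$.
- Under Rule Γ, let the arc weights of $X^t$ be independent untruncated gamma variables with mean one and shape $p/t$. Write each as a sum of $\lceil1/t\rceil$ independent, identically distributed gamma *pieces*.

In both cases $X^t$ is a fixed nonnegative matrix plus independent nonnegative pieces $z=(z_l)$, each carried by one edge. Let $|z_l|$ be the $\ell_1$-norm of a piece, and $\nabla_lg$ the difference of $g$ across its edge. Let $\mathcal I=(0,1)$ under Rule U and $\mathcal I=(0,1]$ under Rule Γ. For $t\in\mathcal I$, the matrix $X^t$ is almost surely irreducible.

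Assume $\eta\le1/40$ and set $\beta=25\chi/p$. Let $\mathcal G$ be the event that all $|z_l|\le\beta$ and $|\mathcal E_{X^t}-\mathcal E|\le10\eta\,\mathcal E$.

**Lemma 3.** *For every $t\in(0,1]$, $\mathbb P(\mathcal G)\ge1-2N^{-20}$.*

**Lemma 4.** *Let $\mathcal S\subseteq\mathcal G$ and $F:\mathcal S\to\mathbb R$. Suppose that each $z\in\mathcal S$ has a $g$ with $\mathcal E(g)\le\kappa$ and*
$$F(\tilde z)-F(z)\le\sum_l|\tilde z_l-z_l||\nabla_lg|\quad\text{for all }\tilde z\in\mathcal S.$$
*Then independent copies $z,z'$ satisfy*
$$\mathbb P\big(z,z'\in\mathcal S,\ |F(z)-F(z')|\ge s\big)\le4e^{-s^2/(512\beta\kappa)}.$$

**Lemma 5.** *Suppose that Assumption 3 holds. Let $t\in\mathcal I$, and let $u$ be the Perron vector of $X^t$. Under Rule U, all $u_a$ have the same law. Under Rule Γ, each $\log(u_a/u_b)$ has a symmetric law.*

**Lemma 6.** *If $G$ is vertex-transitive, then $r_*\le12/\Delta$.*

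## B. Proofs of the Lemmata

*Proof of Lemma 1.* The equality is $u^\top L_Xh=0$. Since row and column sums of $Q$ agree,
$$u_ac_{ab}=\sum_{i\in S}\sum_jQ_{ij}(h_j-h_i)=\sum_{i\in S,\,j\notin S}Q_{ij}h_j-\sum_{i\notin S,\,j\in S}Q_{ij}h_j.$$
The last two sums carry the same total $Q$-weight, which gives the bound. ∎

*Proof of Lemma 2.* Rescale so that $\min u=1$ and $\max v=1$. The range of $L_X$ is $u^\perp$, so there is $g$ with
$$u_i(L_Xg)_i=\mathbb 1_{i=a}-\mathbb 1_{i=b}.$$
Since row and column sums of $Q$ agree,
$$g_a-g_b=\sum_{i,j}Q_{ij}g_i(g_i-g_j)=\mathcal E_Q(g)\ge\mathcal E_X(g)\ge\tfrac12\mathcal E(g).$$
Also $g_a-g_b\le\sqrt{r(a,b)\mathcal E(g)}$, so $\mathcal E(g)\le4r(a,b)$.

Because $v^\top L_Y=0$,
$$\frac{v_a}{u_a}-\frac{v_b}{u_b}=v^\top(L_X-L_Y)g=\sum_{i,j}v_i(X_{ij}-Y_{ij})(g_i-g_j).$$
This has absolute value at most $\delta$. In case (i), $v_a/u_a\ge\omega(Y)$ and $v_b/u_b\le\omega(X)$. In case (ii), both ratios are at least $1/4$, and the logarithm is 4-Lipschitz on $[1/4,\infty)$. ∎

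*Proof of Lemma 3.* The Bernoulli and gamma moment generating functions give
$$\log\mathbb Ee^{s(X^t_{ij}-1)}\le s^2/p\quad\text{for }|s|\le p/2.$$
By convexity the same holds for $x_e=(X^t_{ij}+X^t_{ji})/2$.

Let $M_e$ be the Laplacian of the single edge $e$, multiplied on both sides by $L^{+/2}$. It has rank one and norm at most $r_*$, and $\sum_eM_e=I$ on $\mathbf 1^\perp$. Thus
$$\log\mathbb Ee^{\vartheta(x_e-1)M_e}\preceq(\vartheta^2r_*/p)M_e\quad\text{for }|\vartheta|\le p/(2r_*).$$
Apply (6) to both signs, with $s=10\eta$ and $\vartheta=ps/(2r_*)$. Since $\eta^2\ge r_*\log N/p$, the bound on $\mathcal E_{X^t}$ fails with probability at most $2Ne^{-ps^2/(4r_*)}\le2N^{-24}$.

Under Rule U, always $|z_l|\le2/p$. Under Rule Γ there are at most $2N^2/t$ pieces. Each has shape at most one and scale $t/p$, so it exceeds $\beta$ with probability at most $N^{-25/t}$. The union bound is at most $N^{-20}$. ∎

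*Proof of Lemma 4.* We symmetrize, in the spirit of Panchenko (2003). Fix $z,z'$. For uniform signs $\sigma$, let $z^\sigma_l$ be $z_l$ or $z'_l$ according to $\sigma_l$. Unconditionally, $(z^\sigma,z^{-\sigma})$ has the law of $(z,z')$. It therefore suffices to bound the probability over $\sigma$.

Let $\Sigma=\{\sigma:z^\sigma,z^{-\sigma}\in\mathcal S\}$, which we may assume nonempty, and let $\phi(\sigma)=F(z^\sigma)$. For $\sigma\in\Sigma$, let $g$ be the function attached to $z^\sigma$. Both $z^\sigma$ and $z^{-\sigma}$ lie in $\mathcal G$, so
$$\sum_l|z_l-z_l'|^2(\nabla_lg)^2\le2\beta\sum_l\big(|z^\sigma_l|+|z^{-\sigma}_l|\big)(\nabla_lg)^2\le16\beta\kappa.$$
By (4), for every real $x$,
$$\mathbb P(\Sigma,\ \phi\le x)\,\mathbb P(\Sigma,\ \phi\ge x+s/2)\le e^{-s^2/(256\beta\kappa)}.$$

Let $\mu$ be a median of $\phi$ on $\Sigma$. At $x=\mu$ the second factor is the smaller one, and at $x=\mu-s/2$ the first is. Hence
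$$\mathbb P(\Sigma,\ |\phi-\mu|\ge s/2)\le2e^{-s^2/(512\beta\kappa)}.$$
If $|\phi(\sigma)-\phi(-\sigma)|\ge s$, then one of the two values is at distance at least $s/2$ from $\mu$. ∎

*Proof of Lemma 5.* Under Rule U the law of $X^t$ is invariant under the automorphisms of $G$, which gives the claim.

Under Rule Γ, rescale the weights to have scale one. Call them $X_{ij}$, and let $\alpha$ be their shape. Put $P_{ij}=X_{ij}/\sum_{j'}X_{ij'}$. In Lemma 1, $h_i$ is the probability that the chain $P$ started at $i$ hits $b$ before $a$. Hence $c_{ab}$ is the sum of $X_{ai_1}P_{i_1i_2}\cdots P_{i_kb}$ over walks from $a$ to $b$ with no interior visit to $a$ or $b$. A one-step walk contributes $X_{ab}$.

Expand $c_{ab}^kc_{ba}^{k'}$ as a sum over families of such walks. Consider a family that uses the arc $ij$ exactly $n_{ij}$ times, and put $n_i=\sum_jn_{ij}$. The rows of $X$ are independent and the rows of $P$ are Dirichlet, so its expected weight is
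$$\frac{\prod_{ij}(\alpha)_{n_{ij}}}{\prod_{i\ne a,b}(\alpha\deg i)_{n_i}},$$
where $(x)_n$ is the rising factorial. Reversing every walk exchanges $n_{ij}$ with $n_{ji}$ and preserves $n_i$ for $i\ne a,b$. Therefore
$$\mathbb E[c_{ab}^kc_{ba}^{k'}]=\mathbb E[c_{ab}^{k'}c_{ba}^k].$$
Both variables are bounded by row sums of $X$. They thus have exponential moments, and their mixed moments determine their joint law. So $(c_{ab},c_{ba})$ is exchangeable. Finally, $u_a/u_b=c_{ba}/c_{ab}$ by Lemma 1. ∎

*Proof of Lemma 6.* The orbit of an edge $e$ is a $k$-regular spanning subgraph for some $k\ge1$. Its Laplacian satisfies $L'\preceq L$ and $\operatorname{tr}(L'L^+)=kNr(e)/2$.

The eigenvalues $\mu_i$ of $L$ satisfy $\sum_i(\Delta-\mu_i)^2=N\Delta$. At most $4N/\Delta$ of them are therefore below $\Delta/2$, and each of these contributes at most one to the trace. The others contribute at most $(2/\Delta)\operatorname{tr}L'=2kN/\Delta$ in total. Hence $r(e)\le(8/k+4)/\Delta$. ∎

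## C. Proof of Theorem 1

Let $\psi(t)=\mathbb E\,\omega(X^t)$. The balance is bounded, and it is continuous at irreducible matrices. So $\psi$ is continuous on $\{0\}\cup\mathcal I$, with $\psi(0)=1$. Fix $t\in\mathcal I$ and suppose for now that $\psi(t)\ge0.99$.

**Step 1: a deterministic profile.** The event $\mathcal S=\mathcal G\cap\{\omega\ge1/2\}$ has probability at least $0.9$. For independent copies $z,z'$ define
$$Z_a=\big(\log u_a(z)-\log u_a(z')\big)\,\mathbb 1\{z,z'\in\mathcal S\}.$$
Lemma 2(ii) and Lemma 4 give
$$\mathbb P(|Z_a-Z_b|\ge s)\le4e^{-cs^2/(\beta r(a,b))}.$$
By (5), $\mathbb E\operatorname{osc}Z\le C_0\eta$ for an absolute constant $C_0$.

Put $\varepsilon=20C_0\eta$. By Fubini's theorem, some $z'\in\mathcal S$ has $\mathbb E[\operatorname{osc}Z\mid z']\le2C_0\eta$. Fix it and let $x=\log u(z')$. By Markov's inequality,
$$\mathbb P\big(\mathcal S,\ \operatorname{osc}(\log u-x)\le\varepsilon\big)\ge0.8.\tag{7}$$
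The vectors $u$ and $e^x$ have the same sum, so $\|\log u-x\|_\infty\le\varepsilon$ on this event.

**Step 2: the profile is flat.** Apply Lemma 5. Under Rule U, the common law of $\log u_a$ and $\log u_b$ gives mass at least $0.8$ to each of the intervals $[x_a-\varepsilon,x_a+\varepsilon]$ and $[x_b-\varepsilon,x_b+\varepsilon]$. These intervals must meet. Under Rule Γ, a symmetric law gives mass at least $0.8$ to the interval of radius $\varepsilon$ around $x_a-x_b$. That interval must contain zero.

In both cases $\operatorname{osc}x\le2\varepsilon$, so (7) yields
$$\mathbb P(\mathcal G,\ \omega\ge1-3\varepsilon)\ge0.8.$$

**Step 3: the tail.** By Lemma 2(i), Lemma 4 applies to $F=\omega$ on all of $\mathcal G$, with $\kappa=4r_{\max}$. Combining it with Step 2 and Lemma 3 gives, for $s>0$,
$$\mathbb P\big(\omega(X^t)<1-3\varepsilon-s\big)\le2N^{-20}+5e^{-s^2/(2048\beta r_{\max})}.\tag{8}$$
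By (1), $\beta r_{\max}\le50\eta^2$. Integrating (8) gives $\psi(t)\ge1-C\eta-2N^{-20}$, which exceeds $0.995$ when $\eta\le c$.

**Step 4: continuity.** We have shown that $\psi$ takes no value in $[0.99,0.995]$ on $\mathcal I$. Since $\psi(0)=1$, it follows that $\psi>0.995$ throughout $\mathcal I$. Thus (8) holds for every $t\in\mathcal I$.

**Step 5: passing to $X$.** By compactness in Definition 3.1, $\omega$ is upper semicontinuous. Under Rule U, let $t\uparrow1$. Fatou's lemma transfers (8) to $X$.

Under Rule Γ, the matrix $X$ arises from $X^1$ by deleting entries of total weight at most $1/p$. Hence
$$0\le\mathcal E_{X^1}-\mathcal E_X\le(r_*/p)\,\mathcal E\le\eta^2\mathcal E.$$
On $\mathcal G$, apply Lemma 2(i) to the irreducible matrix $X+\tau(X^1-X)$, where $\tau\in(0,1)$, and to $Y=X^1$. The function $g$ has $\operatorname{osc}g\le2r_{\max}$. Letting $\tau\downarrow0$ gives
$$\omega(X)\ge\omega(X^1)-2r_{\max}/p\ge\omega(X^1)-4\eta^2.$$

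Finally take $s=Cy\eta$ in (8), and use Lemma 3 at $t=1$ for the quadratic form. ∎

## D. Proof of Corollary 1

Since $\omega(X)>0$, a positive scaling of the rows makes $X$ a circulation. Every surviving arc therefore lies on a directed cycle. The support is connected because $\mathcal E_X\ge\frac12\mathcal E$, so $X$ is irreducible. Testing $\mathcal E_X\le\frac32\mathcal E$ on the indicator of $i$ gives $\sum_jX_{ij}\le3\Delta$, so $R_{ii}\ge1/4$.

Let $\|f\|_u^2=\sum_iu_if_i^2$. If $u^\top f=0$, then
$$\|f\|_u^2-\|Rf\|_u^2=\frac12\sum_{i,j,j'}u_iR_{ij}R_{ij'}(f_j-f_{j'})^2\ge\frac{\min u}{8\Delta}\mathcal E_X(f)\ge\frac\lambda8\|f\|_u^2.$$
The first inequality keeps the terms with $j=i$ or $j'=i$. Since $\max u\le2\min u$, this proves (3).

The rest is a small-gain argument of the kind used by Nedić et al. (2017). Write $\gamma=\gamma_1=\gamma_2$, and let $|\cdot|$ be the root mean square norm over agents. Constants $K$ and $c'$ depend only on the data listed in the corollary. With $\Pi=\mathbf 1u^\top/N$, define
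$$e^k=(\Pi\theta^k-\mathbf 1\theta^{*\top},\ w^k-w^*),\qquad \tilde\theta^k=(I-\Pi)\theta^k,\qquad \tilde s^k=(I-\Pi^\top)s^k.$$
Let $B=|e^1|+|\tilde\theta^1|+\max_l|(\nabla J_{i,l}(\theta^*,w_i^*))_i|$, and let $r'=\|u\|^2/N\in[1,2]$. Since $\mathbf 1^\top s^k=\mathbf 1^\top g^k$, the updates (2) give
$$e^{k+1}=(I-\gamma H)e^k+\gamma\delta^k.$$
Here, with $\bar w$ the average of the $w_i$,
$$H(\theta,w)=\big(r'(\rho\theta+\widehat{\mathbf A}^\top\bar w),\ (\widehat{\mathbf D}w_i-\widehat{\mathbf A}\theta)_i\big),$$
$$|\delta^k|\le K\Big(|\tilde s^k|+B\,\mathbb 1_{k\le M}+\max_{\max(1,k-M)\le j\le k}\big(|\tilde\theta^j|+|e^j-e^k|\big)\Big).$$

On the components $w_i-\bar w$, the map $H$ acts as $\widehat{\mathbf D}$. On $(\theta,\bar w)$, an eigenvector with eigenvalue $\mu$ satisfies
$$\operatorname{Re}\mu\,\big(\|\theta\|^2/r'+\|\bar w\|^2\big)=\rho\|\theta\|^2+\|\widehat{\mathbf D}^{1/2}\bar w\|^2.$$
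The right side is positive, because $\bar w=0$ would force $\widehat{\mathbf A}\theta=0$. By compactness in $r'$, we get $\|(I-\gamma H)^k\|\le K(1-2c'\gamma)^k$ for small $\gamma$, uniformly in $N$.

Let $\sigma=1-c'\gamma$. For small $c_1$ we have $\sigma^{-M-1}\le2$ and $1-\sigma\le\lambda/32$. Fix a finite horizon, let $[x]=\max_k\sigma^{-k}|x^k|$ over it, and put $\Xi=[e]+[\tilde\theta]+[\tilde s]+B$. Then $[s],[d]\le K\Xi$, so $|e^{k+1}-e^k|\le K\gamma\Xi\sigma^k$.

The increment $g^k-g^{k-1}$ is $1/M$ times either a first gradient or a gradient difference over at most $M$ steps. Unrolling the three recursions and using (3) gives
$$[\tilde\theta]\le K(B+\gamma\Xi/\lambda),$$
$$[\tilde s]\le K(B+[\tilde\theta]+\gamma\Xi)/\lambda,$$
$$[e]\le K(B+[\tilde\theta]+[\tilde s]+\gamma M\Xi).$$
Hence $\Xi\le KB/\lambda+K\gamma(M+\lambda^{-2})\Xi$. For small $c_1$ this gives $\Xi\le2KB/\lambda$ on every horizon. ∎

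## E. Proof of Theorem 2

Constants here depend on the law of $\xi$. Put $\sigma^2=\operatorname{Var}\xi>0$, $\varphi(t)=\mathbb Ee^{-t\xi}$, and
$$\Psi=\varphi\varphi''-(1+\sigma^2)(\varphi')^2.$$
If $\Psi$ vanished near zero, then $(\varphi^{-\sigma^2})''=0$, and $\varphi(t)=(1+\sigma^2t)^{-1/\sigma^2}$ would be a gamma transform. So by analyticity, $\Psi(t)\sim c_0t^j$ as $t\to0$, for some $c_0\ne0$ and some integer $j\ge0$.

**Step 1: a nonzero coefficient.** Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$ with sum $S$. Put $s_i=\xi_i/S$, and $s_i=1/n$ if $S=0$. Since $1/n=\mathbb Es_1=\mathbb Es_1^2+(n-1)\mathbb Es_1s_2$,
$$\kappa_n:=(n+\sigma^2)\mathbb Es_1^2-\frac{1+\sigma^2}n=(n-1)\big(\mathbb Es_1^2-(1+\sigma^2)\mathbb Es_1s_2\big).$$
Using $S^{-2}=\int_0^\infty te^{-tS}dt$, we get
$$\kappa_n=(n-1)\int_0^\infty t\,\Psi(t)\varphi(t)^{n-2}dt+O(e^{-cn}).$$
The same integral identity with $n=2$ shows that $t|\Psi|$ is integrable. So for fixed $t_0>0$, the range $t\ge t_0$ contributes exponentially little. Near zero, $\varphi(t)=e^{-t+O(t^2)}$. Laplace's method gives $|\kappa_n|\asymp n^{-j-1}$.

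**Step 2: a biased gadget.** Set $n_1=n-1$, $q=n^{2j+4}$ and $n_2=qn_1$. A *hub* is a set of $n_2$ vertices, divided into $q$ blocks of size $n_1$. A *gadget* between two hubs consists of two adjacent relays $v,v'$. The relay $v$ is joined to one block of the first hub, and $v'$ to the whole second hub.

Let $y$ and $x$ be the total weights of the arcs from $v$ and from $v'$ to their own hubs. Put
$$s=\frac{X_{vv'}}{X_{vv'}+y},\qquad \zeta=X_{v'v}(1-s),\qquad P'=\frac\zeta{x+\zeta},\qquad P=s(1-P').$$
When a denominator vanishes, take $s=1/n$ or $P'=0$. Then $s$ has the law of $s_1$. If $x,y>0$, first-step analysis shows that $P$ and $P'$ are the probabilities that the walk with rates $X$, started at $v$ and at $v'$ respectively, reaches the opposite hub before its own.

The variable $x$ is a sum of $n_2$ copies of $\xi$, independent of $(s,\zeta)$. It is below $n_2/2$ with exponentially small probability. Taylor expansion on the complementary event gives
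$$\mathbb E[P'\mid s,\zeta]=\frac\zeta{n_2}+\frac{\sigma^2\zeta-\zeta^2}{n_2^2}+O\big((1+\zeta^3)n_2^{-5/2}\big).$$
The required moments are
$$\mathbb E\zeta=1-\tfrac1n,\qquad \mathbb E[s\zeta]=\tfrac1n-\mathbb Es^2,\qquad \mathbb E\zeta^2=(1+\sigma^2)\big(1-\tfrac2n+\mathbb Es^2\big).$$
Substituting them yields
$$n_1\mathbb EP-n_2\mathbb EP'=\kappa_n/n_2+O(n_2^{-3/2}).$$
Both terms on the left tend to one, and the right side has order $n^{-3j-6}$. For large $n$, the two terms therefore differ by a factor of at least $e^{3\varepsilon}$, where $\varepsilon=n^{-3j-7}$.

**Step 3: the graph.** Take hubs $H_{-\ell},\dots,H_\ell$, where $\ell=n/\varepsilon$. Between consecutive hubs place $qK$ identically oriented gadgets, $K$ for each block. Here $K$ is a sufficiently large fixed power of $n$, so $N=n^{O(1)}$.

Any two vertices of consecutive hubs are joined by $K$ edge-disjoint paths of length three. All resistances between hub vertices are therefore at most $C\ell/K\le1/n$. Each relay has at least $n_1$ hub neighbours, so its value under any $f$ is within $\sqrt{\mathcal E(f)/n_1}$ of their average. Thus $r_{\max}=O(1/n)$, and (1) gives $T/m\le N^{-c}$.

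By union and Chernoff bounds, the following hold with probability $1-o(1)$:

- Every relay has positive arcs to and from its hub.
- Any two vertices of consecutive hubs are joined by surviving paths in both directions.
- All row sums of $X$ are at most $2\Delta$.

In particular, $X$ is irreducible.

The *crossing rate* of a hub vertex $a$ towards a neighbouring hub is the sum of $X_{av}P$, or of $X_{av'}P'$, over the intervening gadgets that contain a neighbour of $a$. Its mean is $(K/n_1)\,n_1\mathbb EP$ on one side of the gadgets and $(K/n_1)\,n_2\mathbb EP'$ on the other. Orient the gadgets so that the larger mean always points away from $H_0$.

Each crossing rate is a sum of at least $K$ independent terms, with bounded variance and mean at least $c/n_2$. By Chebyshev's inequality, all crossing rates are within a factor $e^{\pm\varepsilon}$ of their means, except with probability $O(\ell n_2^3/(K\varepsilon^2))=o(1)$.

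**Step 4: imbalance and bottleneck.** Let $f$ equal 0 on the hubs up to $H_i$ and 1 on the later hubs, and let it be harmonic at the relays. The identity $u^\top L_Xf=0$ says that the $u$-weighted crossing rates between $H_i$ and $H_{i+1}$ agree. Hence $u(H_{i+1})\ge e^\varepsilon u(H_i)$ for $i\ge0$, and symmetrically on the other side. It follows that
$$u(H_{\pm\ell})\ge e^nu(H_0),\qquad\text{so}\qquad \omega(X)\le e^{-n}.$$

Choose $a\in H_{-\ell}$ and $b\in H_\ell$ with $u_a,u_b\ge e^nu(H_0)/N$. Apply Lemma 1 to the set consisting of $H_0$ and everything to its left. All arcs leaving this set start in $H_0$, so $c_{ab},c_{ba}\le2\Delta Ne^{-n}$. The function $h$ of that lemma gives the required bottleneck. ∎

## F. Proof of Theorem 3

Multiply $X$ by $p$, so that its entries are 0 or 1. This preserves $\omega$ and changes bottlenecks only by the factor $p$.

**Part (a).** Let $d_i^+$ and $d_i^-$ be the row and column sums of $X$. If $\omega(X)>0$, the equation $u_id_i^+=\sum_ju_jX_{ji}$ gives
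$$\omega(X)\max(d_i^+,d_i^-)\le\min(d_i^+,d_i^-).$$
Let $S$ be the larger side of a maximum cut of $G$. Each of its vertices has at least $\Delta/2$ neighbours outside $S$. Condition on all arcs except those from $S$ to its complement. The differences $d_i^+-d_i^-$, for $i\in S$, are then independent shifted binomials with variance at least $cp\Delta$.

A binomial with variance $v\ge C$ has each of its tails at distance $y\le cv$ from the mean bounded below by $ce^{-Cy^2/v}$. So each difference has absolute value at least $c\sqrt{p\Delta\log N}$ with probability at least $cN^{-1/2}$. Since $|S|\ge N/2$, this occurs for some $i$ with probability $1-o(1)$. By the Chernoff bound, all $d_i^\pm\le2p\Delta$ with probability $1-o(1)$. The claim follows.

**Part (b).** Let $V_0,\dots,V_{n-1}$ be the cliques. Write $x^+$ and $x^-$ for the neighbours of $x$ in the next and previous cliques, and $x\to y$ when $X_{xy}=1$. Call a configuration *typical* if:

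- For all $x,y$ in a clique, at least $p^2k/2$ of its vertices $z$ have $x\to z\to y$, and at least $p^2k/2$ have both $x\to z$ and $y\to z$.
- Every matching between consecutive cliques keeps at least $pk/2$ arcs in each direction.

By the Chernoff bound, this has probability at least $1-N^{-10}$.

Let $\ell=\lfloor n/5\rfloor$. Consider the *segment* $V_0,\dots,V_\ell$, with $V_0$ contracted to a vertex $a$ and $V_\ell$ to a vertex $b$. Suppose that its own arcs are typical, so that it is irreducible. Let $u,h,c_{ab},c_{ba}$ be as in Lemma 1 for this segment, and put
$$\Lambda=\log(c_{ab}/c_{ba})=\log(u_b/u_a).$$

**Step 1: $h$ increases across every matching.** Let $o_j$ and $D_j$ be the oscillations of $h$ on $V_j$ and on $V_j\cup V_{j+1}$. Then $o_0=o_\ell=0$. Set $D_{-1}=D_\ell=0$.

Fix $0<j<\ell$. Use harmonicity at a maximum and at a minimum of $h$ on $V_j$, keeping only the terms of their common out-neighbours. This gives
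$$o_j\le C(D_{j-1}+D_j)/k.\tag{9}$$
Let $\nu$ be the stationary probability vector of the arcs inside $V_j$. Applying the stationarity equations twice gives
$$\nu_x\ge c/k,\qquad u_x\ge c\,u(V_j)/k\qquad(x\in V_j).\tag{10}$$
Summing the harmonic equations against $\nu$ cancels the internal arcs and leaves
$$\sum_{x\in V_j}\nu_xX_{xx^+}(h_{x^+}-h_x)=\sum_{x\in V_j}\nu_xX_{xx^-}(h_x-h_{x^-}).\tag{11}$$
The total weight on each side lies in $[c,1]$. Hence $D_j\le CD_{j-1}+o_j+o_{j+1}$. For large $k$, (9) turns this into
$$D_j\le C_1(D_{j-1}+D_{j+1}/k).$$
For $k\ge4C_1^2$, downward induction from $D_\ell=0$ gives $D_j\le2C_1D_{j-1}$. By reflection, also $D_{j-1}\le2C_1D_j$ for $0<j<\ell$.

Now (9) gives $o_j+o_{j+1}\le D_j/4$ for $0\le j<\ell$. So the differences across one matching share a sign and have size at least $D_j/2$. By (11), the sign is the same for all matchings. Since $h_b>h_a$,
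$$h_{x^+}-h_x\ge D_j/2>0\qquad(x\in V_j).\tag{12}$$

**Step 2: each forward arc raises $\Lambda$.** Delete an arc $x\to x^+$, with $x\in V_j$ and $0<j<\ell$. Suppose that the result is still typical, and mark its quantities with primes. The identity $u'^\top L_{X'}h=0$ gives
$$e^{\Lambda'-\Lambda}=1-\frac{u'_x(h_{x^+}-h_x)}{u'_a\,c_{ab}}.$$
By the Markov chain tree theorem, $u_i$ is proportional to the total weight of the spanning trees directed towards $i$. The deletion preserves this weight for $x$ and does not increase it for $a$. Thus $u'_x/u'_a\ge u_x/u_a$.

Lemma 1 gives $u_ac_{ab}\le u(V_j)D_j$. Together with (10) and (12), this yields $\Lambda'\le\Lambda-c/k$.

**Step 3: anti-concentration.** We use a chain argument in the style of Erdős (1945). Condition on everything except the $k(\ell-1)$ forward arcs of Step 2. Generate these by ordering them uniformly at random and keeping an initial portion of independent binomial length.

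For a fixed order, the lengths that give a typical configuration form an interval. By Step 2, at most $1+Cyk$ of them have $|\Lambda|\le y$. Each length has probability at most $C/\sqrt{k\ell}$. Taking $y=c\sqrt{n/k}$ gives
$$\mathbb P(\text{typical},\ |\Lambda|\le y)\le1/4.$$
By reflection symmetry, a segment is typical with $\Lambda>y$ with probability at least $1/3$, and likewise with $\Lambda<-y$.

**Step 4: two traps.** Consider four consecutive segments of the ring. Their arcs are independent. With probability at least $3^{-4}-N^{-10}\ge1/100$, the ring is typical, all four segments have $|\Lambda|>y$, and their signs are $+,-,+,-$. Let $c_i^+$ and $c_i^-$ denote $c_{ab}$ and $c_{ba}$ for segment $i$. Then
$$c_1^-+c_2^+\le e^{-y}(c_1^++c_2^-)\le2ke^{-y},\tag{13}$$
and the same holds for segments 3 and 4.

Now let $u$ be the Perron vector of the whole ring. Let $f$ equal 1 on $V_\ell$, be harmonic inside the first two segments, and vanish elsewhere. From $u^\top L_Xf=0$ we get
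$$(\min u)(c_1^++c_2^-)\le(\max u)(c_1^-+c_2^+).$$
By (13), $\omega(X)\le e^{-y}$.

Finally let $f'$ equal 0 on $V_\ell$ and 1 on $V_{3\ell}$, and be harmonic elsewhere. The maximum principle gives $0\le f'\le1-f$. Hence $|L_Xf'|\le c_1^-+c_2^+$ on $V_\ell$, and similarly $|L_Xf'|\le c_3^-+c_4^+$ on $V_{3\ell}$. By (13), $f'$ gives a $2ke^{-y}$-bottleneck. ∎
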